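# When Is a Critic Worth Learning? Near-Minimax Policy-Gradient Estimation with Finite Critic Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A critic can reduce gradient variance in reinforcement learning with verifiable rewards (RLVR), but it takes rollouts to learn and is rarely exact. Counting both costs, we determine up to logarithmic factors the minimax error of estimating the gradient at a fixed policy from a token budget. We assume deterministic transitions, bounded rewards and scores, a trajectory Fisher information of norm at most one and trace at most $d$, and a possibly misspecified class of $2^k$ critics. The lower bound uses large vocabularies. It covers every algorithm that sees the policy and critics only on prefixes it generates, including tree search.

For $k\ge d$ and the token budget of $n\ge d$ rollouts, the mean squared error has rate $1/n+(d/n)\min\{1,\Lambda+k/n\}$. Here $\Lambda$ is the guaranteed Direct Advantage Estimation (DAE) loss of the best critic, capped at one. A split-sample variant of Advantage-Based Control Variates (ABC) with a DAE critic attains this rate. In the same regime, a guarantee of uniform value error $T^{-1/2}$ at horizon $T$ alone permits only a constant-factor gain over REINFORCE. For $k<d$, bootstrapping enters the rate. We also obtain the rate with offline data, assuming an exact critic in the class and trajectory-level coverage.

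## 1 Introduction

Methods for RLVR differ sharply in how they use critics. GRPO has none (Shao et al., 2024). PPO bootstraps from a value function through Generalized Advantage Estimation (GAE; Schulman et al., 2016). Other methods obtain token-level feedback by branching from intermediate prefixes (Kazemnejad et al., 2024). In experiments, the ranking of PPO and GRPO changes with batch size and horizon (Wei et al., 2026).

Pan, Draye and Schölkopf (2026) take another approach. They train a large critic with DAE and use it only as a control variate, so that its errors cannot bias the gradient. They bound the excess covariance of this ABC estimator for one time step and a fixed critic with uniformly small return-prediction error. That analysis does not say whether the critic saves more rollouts than it consumes, or whether the same tokens and critics could be used better.

We answer both questions in the worst case, for a single gradient estimate. Throughout, transitions are deterministic, scores and Fisher information are bounded, and the critic class is finite. Generated tokens are charged and computation is free. We prove the following.

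1. We determine the minimax error up to logarithmic factors, jointly in the budget, horizon, effective actor dimension $d$, class size $2^k$, and two measures of misspecification. The lower bound allows arbitrary branching and steering.
2. For $k\ge d$, a variant of ABC with a DAE critic is optimal up to these factors. Uniform value accuracy alone gives no gain in order until it is finer than $T^{-1/2}$. For $k<d$, we attain the rate with the help of a bootstrapped form of ABC.
3. When the class contains the true critic, we determine the value of offline trajectories from an unknown distribution that covers the policy. Over a range of budgets, the optimal error is inversely proportional to the product of the offline and online sample sizes.

## 2 Background

A prompt $s_0$ is drawn from a distribution on a finite set, and each token is appended to the state: $s_{t+1}=s_ta_t$. The set of available tokens is finite, has arbitrary size, and may depend on the state. An episode ends after at most $T\ge4$ tokens with a deterministic reward $G\in[0,1]$.

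Sums over $t$ run along the episode, and $\mathbb E_t$ denotes expectation given $s_t$. Norms of vectors are Euclidean. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

**Policy Gradient.** Fix $\pi=\pi_\theta$, with value functions $V^\pi$, $Q^\pi$ and advantage $A^\pi$. Write

$$\psi_t=\nabla\log\pi_\theta(a_t|s_t),\qquad S=\sum_t\psi_t,\qquad F_t=\mathbb E_t[\psi_t\psi_t^\top].$$

The gradient is $g=\mathbb E[GS]$, and REINFORCE averages $GS$ over rollouts.

**Assumption 1.** *Along every trajectory, $\|\psi_t\|\le1$, $\sum_tF_t\preceq I$ and $\sum_t\operatorname{tr}F_t\le d$, where $1\le d\le T$.*

The first two conditions can always be met by rescaling $\theta$, and the third then holds with $d=T$. Thus $d$ is an effective dimension, and the number of parameters is unrestricted. The assumption gives $\|g\|\le1$, so projecting an estimate onto the unit ball never increases its error.

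**Critics and DAE.** A critic is a function $\hat Q(s,a)\in[0,1]$. It defines $\hat V(s)=\sum_a\pi(a|s)\hat Q(s,a)$ and the centered advantage $\hat A=\hat Q-\hat V$. We set $\hat V=G$ at terminal states and abbreviate $\hat A_t=\hat A(s_t,a_t)$. The residual and DAE loss (Pan et al., 2022) are

$$\delta=G-\hat V(s_0)-\sum_t\hat A_t,\qquad \mathcal L(\hat Q)=\mathbb E[\delta^2].$$

The true critic has $\delta=0$ on every trajectory (Pan and Schölkopf, 2024). With $\Delta V=\hat V-V^\pi$ and $\Delta A=\hat A-A^\pi$, orthogonality of martingale increments gives

$$\mathcal L(\hat Q)=\mathbb E[\Delta V(s_0)^2]+\mathbb E\sum_t\Delta A_t^2\le T\|\hat Q-Q^\pi\|_\infty^2.\tag{1}$$

**Assumption 2.** *A list $\mathcal F$ of at most $2^k$ critics is given, for an integer $k\ge1$. Some unknown member satisfies $\|\hat Q-Q^\pi\|_\infty\le\alpha$ and $\mathcal L(\hat Q)\le L$.*

Here $\alpha\in[0,1]$ and $L\in[0,\infty]$. Taking $\alpha=1$ or $L=\infty$ removes the corresponding guarantee. In view of (1), define

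$$\Lambda=\min\{1,\ L,\ \alpha^2T\}.$$

**Token Budget.** An algorithm with budget $n$ makes at most $n(T+1)$ adaptive queries, enough for $n$ rollouts. A query either draws a prompt or appends a chosen token to any previously visited state. Visiting a nonterminal state reveals, for every next token, its probability, its score, and its value under every critic. Visiting a terminal state reveals $G$.

This model includes group sampling, resets, critic-guided search, and any rule for fitting a critic to the visited states. Let $\mathcal R^*$ be the infimum over algorithms of the worst-case value of $\mathbb E\|\hat g-g\|^2$ under Assumptions 1 and 2.

## 3 Learned Critics for Policy Gradient

There are three sources of error. The visited states are random even when the critic is exact. The best available critic may be wrong. Finally, that critic has to be found. We first state how these errors combine, and then describe the estimators.

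### 3.1 The Minimax Rate

**Theorem 1 (Minimax error with a learned critic).** *Under Assumptions 1 and 2, let $n\ge2$ and*

$$R=\frac1n+\underbrace{\min\Big\{\Lambda,\ \alpha\sqrt{\frac{d\Lambda}{n}},\ \frac{d\Lambda}{n}\Big\}}_{R_{\rm app}}+\min\Big\{1,\frac dn,\frac kn\Big\}\min\Big\{1,\ \Lambda+\frac kn\Big\}.$$

*Then*

$$\frac{R}{\log^2n}\ \lesssim\ \mathcal R^*\ \lesssim\ R\log^3n.$$

*The upper bound is attained from independent on-policy rollouts, without knowledge of $\alpha$ or $L$. The lower bound holds with a single prompt and binary rewards, for sufficiently large vocabularies.*

Appendix A proves the lower bound and Appendix B the upper bound. The horizon enters only through $d$ and $\Lambda$, and does not appear in the logarithms.

**Relationship to Policy Improvement.** An optimizer needs only a good direction. For $\|u\|\le1$, let $\Gamma(u)=\|g\|-\langle u,g\rangle$ be the first-order improvement lost by moving along $u$. Normalizing an estimate $\hat g$ gives $\Gamma\le2\|\hat g-g\|$. We prove all lower bounds for $(\mathbb E\Gamma)^2$, so the same rate governs this easier task.

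**Corollary 2.** *In the setting of Theorem 1:*

*(a) If $k\ge d$, then $R\asymp 1/n+\min\{1,d/n\}\min\{1,\Lambda+k/n\}$. For $n\ge3$, the ABC estimator of Proposition 3, projected onto the unit ball, has error $\lesssim R\log^2n$.*

*(b) Suppose $L=\infty$ and $\alpha\ge T^{-1/2}$. If $k\ge d$ or $n\ge d/\alpha^2$, then $\mathcal R^*\asymp\min\{1,d/n\}$, with no logarithmic gap. Projected REINFORCE attains this rate.*

By part (a), a large class multiplies the $d/n$ error of REINFORCE by $\Lambda+k/n$, which is the DAE loss one can guarantee after training. No other critic objective, bootstrapping rule or branching scheme improves on this by more than logarithmic factors in the worst case.

Part (b) shows that value accuracy is a much weaker guarantee. A critic can be within $T^{-1/2}$ of the truth at every prefix and still leave the order of the minimax error unchanged.

### 3.2 Learning the Control Variate

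Let $M_t=\hat V(s_0)+\sum_{i<t}\hat A_i$ be the critic's running prediction. We *stop* a critic by setting its advantages to zero from the first state at which $M_t\notin[-1,2]$. Stopping preserves centering and ensures $|\delta|\le3$. For a stopped critic, define

$$H=\sum_t\sum_a\hat A(s_t,a)\nabla\pi_\theta(a|s_t),\qquad \hat g_{\rm ABC}=H+\delta S.$$

This is the estimator of Pan, Draye and Schölkopf summed over the trajectory, with $M_t$ as the value baseline. We call $H$ alone the plug-in estimator.

**Proposition 3.** *Under Assumptions 1 and 2, let $n\ge3$ and $\Lambda_n=\min\{1,\Lambda+k/n\}$. Minimize the empirical DAE loss over the stopped critics on $\lfloor n/3\rfloor$ rollouts. The minimizer has expected loss $\lesssim\Lambda_n$. Its average of $\hat g_{\rm ABC}$ over $\lfloor n/3\rfloor$ fresh rollouts is unbiased, with mean squared error*

$$\lesssim\frac1n+\frac dn\,\Lambda_n\log^2n.$$

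The proof is in Appendix B. If $Q^\pi\in\mathcal F$, then about $\varepsilon^{-2}+\sqrt{dk}/\varepsilon$ rollouts suffice for accuracy $\varepsilon$, ignoring logarithms. Once $\varepsilon^{-2}\ge dk$, this matches the cost of estimation when $Q^\pi$ is given in advance.

### 3.3 Bootstrapping with a Small Class

When $k<d$, accepting some bias can lower the error. We use an eligibility trace that is cleared whenever its norm exceeds $r$:

$$z_0=0,\qquad z_{t+1}=(z_t+\psi_t)\,\mathbf 1\{\|z_t+\psi_t\|\le r\}.$$

For an unstopped critic and $\beta\in\{0,1\}$, define

$$\hat g_{r,\beta}=H+\sum_t\big(\hat V(s_{t+1})-\hat Q(s_t,a_t)\big)z_{t+1}+\beta\sum_t\hat A_tz_t.$$

The choice $r=\infty$, $\beta=0$ is the original ABC sum. A finite $r$ bootstraps at the clearing times. Setting $\beta=1$ removes the control variates for future tokens, as in GAE.

**Proposition 4.** *Under Assumption 1, if $\|\hat Q-Q^\pi\|_\infty\le\alpha$ and $r\ge1$, then*

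$$\|\mathbb E\hat g_{r,\beta}-g\|^2\le\frac{\alpha^2d}{r^2},\qquad \mathbb E\|\hat g_{r,\beta}\|^2\lesssim1+\alpha^2d+r^2\big[(1-\beta)\mathcal L(\hat Q)+\beta\big].$$

The proof is in Appendix B. The value error sets the cost of clearing the trace, and the DAE loss sets the cost of keeping it. Balancing the two gives the entry $\alpha\sqrt{d\Lambda/n}$ of $R_{\rm app}$. The other two entries come from the plug-in and ABC estimators. Our algorithm for $k<d$ computes all these estimates and selects among them with held-out ABC samples.

## 4 Offline-to-Online Estimation

Pan, Draye and Schölkopf pretrain their critic on rollouts from several models. To study this, we give the algorithm $m$ independent trajectories from an unknown distribution $\mu$. They cost nothing, and their states count as visited. We assume $\mathbb P_\pi(\tau)\le\kappa\mu(\tau)$ for every trajectory $\tau$. Let $\mathcal R^*_{\rm off}$ be the minimax error when the worst case also ranges over such $\mu$.

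**Theorem 5.** *Suppose Assumption 1 holds, $Q^\pi\in\mathcal F$, $|\mathcal F|\le2^k$, $\kappa\ge3$ and $n\ge2$. Put*

$$q=\min\Big\{1,\frac{k}{n+m/\kappa}\Big\},\qquad R_{\rm off}=\frac1n+q\min\Big\{q,\frac dn\Big\}.$$

*Then $R_{\rm off}/\log^2(n+m)\lesssim\mathcal R^*_{\rm off}\lesssim R_{\rm off}\log^2n$. The upper bound fits DAE to pooled data without importance weights. It then uses ABC if $q\ge d/n$ and the plug-in estimator otherwise. The lower bound again uses large vocabularies.*

Appendices A and B contain the proof. When $m/\kappa\ge\max\{n,k\}$ and $q\ge d/n$,

$$R_{\rm off}\asymp\frac1n+\frac{\kappa dk}{mn}.$$

While the second term dominates, doubling the offline data halves the required online budget. No amount of offline data removes the first term.

## 5 Related Work

**Control Variates and Bootstrapping.** ABC reparameterizes the trajectory-wise control variates of Cheng et al. (2020). Huang and Jiang (2020) derive doubly robust gradient estimators and a Cramér–Rao bound, and Kallus and Uehara (2020) obtain asymptotic efficiency off-policy. Those lower bounds do not account for the size of a critic class or for adaptive branching. The bias–variance tradeoff of traces is classical (Baxter and Bartlett, 2001; Schulman et al., 2016). Thomas and Brunskill (2016) truncate doubly robust returns for policy evaluation. Proposition 4 applies that idea to gradients, with a cutoff determined by the score.

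**Learned Control Variates.** Regression is known to give Monte Carlo errors below the usual rate (Oates et al., 2017; Portier and Segers, 2019). The closest minimax result we know is that of Blanchet et al. (2023), for scalar integrals over Sobolev classes. Our target is a vector, the class is arbitrary and may be misspecified, and the algorithm can inspect intermediate states.

**RLVR and Lower Bounds.** Wei et al. (2026) find that heavy bootstrapping loses its lead as batches grow. This agrees qualitatively with our trace radius, which grows with $n$. Wen et al. (2026) bootstrap over long chunks, and Khomich et al. (2026) derive allocation rules for rollout trees. Rege (2026) shows that prefix control can help exponentially in post-training, so lower bounds for independent rollouts do not automatically cover it. Paczolay et al. (2026) prove policy-optimization lower bounds in a model that hides states and actions. Xie et al. (2021) study combined offline and online data for tabular policy optimization.

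**Techniques.** We use Assouad's method (see Tsybakov, 2009), directional medians of means (Lugosi and Mendelson, 2019), and a random-codebook argument modeled on soft covering (Wyner, 1975).

## 6 Discussion

For classes with $k\ge d$, the results support both design choices of Pan, Draye and Schölkopf. The DAE loss determines the worst-case gain from a critic, and an unbiased control variate realizes that gain up to logarithmic factors. Bootstrapping can improve the rate by more only when $k<d$.

**Limitations.** We study one gradient at a fixed policy, and do not analyze critic reuse during training. The bounds are worst-case, so branching and value baselines may still help on particular problems. The hard instances use large vocabularies and permit access to the policy and critics only through visited prefixes. Our upper bounds search a finite class without charging for computation. Theorem 5 needs an exact critic in the class and a coverage constant that can be exponential in $T$. The logarithmic gaps remain open, and we report no experiments.

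## Appendix A: Hard Instances

Let $\Gamma^*$ be the minimax value of $\mathbb E\Gamma$ over admissible instances with one prompt and binary rewards. The minimax squared error is at least $(\Gamma^*)^2/4$. Note that $\Gamma$ is 2-Lipschitz in $g$. If an algorithm receives answers inconsistent with every admissible instance, we continue it arbitrarily within its budget.

The constructions use three kinds of tokens.

- A *decision* token $x_i\in\{\pm1\}$ has probability proportional to $e^{\theta_ix_i}$, with its own coordinate $\theta_i$. At $\theta=0$ its score is $x_i$ times the $i$th basis vector.
- A *filler* token is uniform on $\{1,\dots,B\}$ and has zero score.
- A *forced* token is the only one available.

Assumption 1 holds if there are at most $d$ decision tokens. Put $d_0=\lfloor\min\{d,T/4\}\rfloor\ge d/8$.

Let $\phi$ clip its argument to $[-1,1]$. For $w\in\{\pm1\}^b$, uniform $x\in\{\pm1\}^b$ and $Z=\langle w,x\rangle/\sqrt b$, every function $f$ satisfies

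$$\mathbb E[f(Z)x]=\frac{w}{\sqrt b}\,\mathbb E[f(Z)Z],\qquad\text{and}\qquad\mathbb E[\phi(Z)Z]\ge\mathbb E[Z^2-Z^4/4]\ge\tfrac14.\tag{2}$$

We also use $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$. For signs with means $v,v'\in[-\frac12,\frac12]$, this gives $\mathrm{KL}\le\frac43(v-v')^2$.

**Lemma 6 (Assouad).** *Let $w$ be uniform on $\{\pm1\}^D$, let $P_w$ be the law of the observations, and let $w^i$ be $w$ with coordinate $i$ flipped. Suppose $D^{-1}\sum_i\mathrm{KL}(P_w\|P_{w^i})\le\frac12$ for all $w$. Then every output with $\|u\|\le1$ satisfies $\mathbb E[1-\langle u,w\rangle/\sqrt D]\ge\frac18$.*

*Proof.* By Pinsker's and Jensen's inequalities, the average total variation distance between neighbors is at most $\frac12$. Hence the fraction $f$ of coordinates with $u_iw_i\le0$ has mean at least $\frac14$. By Cauchy–Schwarz, $\langle u,w\rangle/\sqrt D\le\sqrt{1-f}\le1-f/2$. ∎

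**Masking the Offline Data.** In A.1 and A.3, the unknown is a table of independent bits. Each trajectory contains one filler token and determines one entry. The law $\nu_w$ of this entry does not depend on the filler. It satisfies $\nu_0/\nu_w\in[\frac23,2]$ for a reference law $\nu_0$ that does not depend on $w$.

Add at the root a token $\bot$ that has probability zero for all $\theta$, has score zero, and ends the episode with reward zero. Define $\mu$ as follows. With probability $3/\kappa$, propose a trajectory from $\pi$, read its entry $\xi$, and keep it with probability $\nu_0(\xi)/(2\nu_w(\xi))\in[\frac13,1]$. In all other cases output $\bot$. Then $\mu\ge\mathbb P_\pi/\kappa$ for every table.

In the *fresh experiment*, we draw an independent bit for each proposal and for each entry that the algorithm reads without having seen it before. The law of the offline data then does not depend on $w$. Moreover, the fillers of rejected proposals are uniform and independent of everything the algorithm sees.

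The table experiment and the fresh experiment can be coupled to agree unless two proposals share a filler, or the algorithm reads an entry with the filler of a rejected proposal. If the algorithm reads at most $2n$ new entries, they disagree with probability at most

$$m(m+2n)/B.\tag{3}$$

### A.1 An Exact Critic

**Proposition 7.** *Even for $\mathcal F=\{Q^\pi\}$, and for every $m\ge0$ and $\kappa\ge3$, we have $(\Gamma^*)^2\gtrsim1/n$.*

*Proof.* An episode consists of a filler $c$, then $T-2$ forced tokens, then a decision $x$. The reward is $\mathbf 1\{x=\zeta_c\}$. The $\zeta_c$ are independent signs with mean $w\lambda$, where $w\in\{\pm1\}$ and $\lambda=1/(5\sqrt n)$. Mask the offline data with $\nu_0$ uniform.

Along these episodes, the exact critic equals $\frac12$ until the last decision. Reading a new $\zeta_c$ therefore costs $T-1$ queries specific to $c$, so at most $2n$ signs are read. In the fresh experiment, the divergence between $w=1$ and $w=-1$ is at most $2n\cdot\frac{16}3\lambda^2\le\frac12$.

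As $B\to\infty$, the bound (3) vanishes and $g=\sum_c\zeta_c/(2B)$ converges in mean to $w\lambda/2$. Lemma 6 gives $\Gamma^*\ge\lambda/16$. ∎

### A.2 Misspecified Critics

In this construction, the effect of a decision reaches the critic gradually and is mixed with small noise at every token. The value error stays small, while the noise accumulates in the DAE loss.

**Proposition 8.** *Without offline data, $(\Gamma^*)^2\gtrsim R_{\rm app}+\Lambda\min\{1,d/n,k/n\}$.*

*Proof.* Assume $\Lambda>0$, and put $\sigma=\sqrt{\Lambda/T}\le\min\{\alpha,\frac12\}$. Take positive integers $K,b$ with $D=Kb\le d_0$, and take $\lambda>0$ with

$$K\lambda^2\le\frac{\Lambda}{32},\qquad K^2\lambda^2\le\frac{D\Lambda}{1400\,n}.\tag{4}$$

Let $h=\lfloor T/(4K)\rfloor\ge T/(8K)$.

*Construction.* An episode has $K$ blocks and a final token. Block $j$ consists of a vector $x_j$ of $b$ decisions followed by $h$ fillers. For $w=(w_1,\dots,w_K)\in\{\pm1\}^D$, set

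$$Z_j=\langle w_j,x_j\rangle/\sqrt b,\qquad y_j=\lambda\phi(Z_j).$$

Give each filler edge of the tree in block $j$ an independent sign with mean $y_j/(h\sigma)$. This mean lies in $[-\frac12,\frac12]$, because $(h\sigma)^2\ge\Lambda/(8K)\ge4\lambda^2$.

Let $X(s)$ be $\sigma$ times the sum of the signs on the path to $s$. For all $\theta$, the final token is $1$ with probability $\frac12+\frac14\sin X(s)$ and is $0$ otherwise. The reward equals this token.

Call the decisions, signs and final token along a path its *type*. We first compute in the *limit model*, where every filler step draws a fresh sign.

*Gradient.* The block increments $\Delta_j$ of $X$ are i.i.d. and symmetric, and their law does not depend on $w$. Given $y_j$, any sum of steps from block $j$ has second moment at most $\lambda^2+h\sigma^2\le1/(2K)$. Its expected cosine is thus at least $1-1/(4K)$. In particular, $\rho=\mathbb E\cos\Delta_j$ satisfies $\rho^{K-1}\ge\frac34$.

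The map $y\mapsto\mathbb E[\sin\Delta_j\mid y_j=y]$ is an odd polynomial. On $[-\lambda,\lambda]$ its derivative is $(\sin\sigma/\sigma)\,\mathbb E\cos\Delta'\ge\frac12$, where $\Delta'$ is the sum of $h-1$ steps. Independence and symmetry give

$$\mathbb E[Gx_j]=\tfrac14\rho^{K-1}\,\mathbb E[x_j\sin\Delta_j].$$

By (2), the gradient is $\gamma w/\sqrt D$, where $\gamma\ge\lambda\sqrt K/50$ does not depend on $w$.

*A single critic.* Suppose the next token at $s$ belongs to block $j$, and $h'$ fillers of that block remain. The true value is

$$V(s)=\tfrac12+\tfrac14\rho^{K-j}\,\mathbb E[\sin(X(s)+\Delta'')\mid s],$$

where $\Delta''$ is the sum of these $h'$ steps. For every next token $a$, define

$$\hat Q(s,a)=\tfrac12+\tfrac14\rho^{K-j}(\cos\sigma)^{h'}\sin X(s).$$

At the final step, set $\hat Q(s,a)=a$.

The displayed critic is $V(s)$ with $y_j$ replaced by zero. Given $x_j$, the derivative of $V$ in $y_j$ is at most $\frac14$ in magnitude, so the replacement changes it by at most $\lambda/4$. A decision leaves the displayed critic unchanged, and a filler changes $V$ by at most $\sigma/2$. The value error is therefore at most $\lambda/4+\sigma/2$, which is at most $3\alpha/4$ if $\lambda\le\alpha$.

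The residual is $\frac14\sin X$ at the end of the episode. The DAE loss is thus at most $K(\lambda^2+h\sigma^2)/16\le\Lambda/2$.

*A class of $2^D$ critics.* Alternatively, include one critic for each $w'\in\{\pm1\}^D$. It equals the limit-model value $V_{w'}(s)$ at filler steps and $Q_{w'}(s,a)$ at all other steps. The member $w'=w$ has value error at most $\sigma/2\le\alpha/2$ and loss at most $T\sigma^2/4=\Lambda/4$. This version does not need $\lambda\le\alpha$.

*Finite vocabulary.* By Hoeffding's inequality, the fraction of positive signs leaving each filler state is within $B^{-1/3}$ of its mean, simultaneously for all such states, except with probability $2TB^Te^{-2B^{1/3}}\to0$. On this event, the law of the future type from any state is within $TB^{-1/3}$ of the limit model in total variation.

Rewards, scores and critics depend only on the type. Hence the true values, losses and gradient converge uniformly to those computed above. For large $B$, the tree is therefore admissible with probability tending to one.

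*Information.* Reveal the sign of every filler edge that the algorithm visits. All its answers are functions of these signs and its chosen tokens, and these functions do not depend on $w$.

The mean of a sign depends on $b$ coordinates of $w$. Flipping one of them changes it by at most $2\lambda/(\sqrt b\,h\sigma)$. There are at most $2nT$ queries, so the chain rule and (4) give

$$\frac1D\sum_i\mathrm{KL}(P_w\|P_{w^i})\le\frac{2nT}{D}\cdot\frac{16\lambda^2}{3h^2\sigma^2}\le\frac{683\,nK^2\lambda^2}{D\Lambda}\le\frac12.$$

Applying Lemma 6 and letting $B\to\infty$ yields $(\Gamma^*)^2\gtrsim K\lambda^2$.

*Parameters.* Let $c$ be a small absolute constant. For the class of $2^D$ critics, take $K=1$, $D=\min\{d_0,k\}$ and $\lambda^2=c\Lambda\min\{1,D/n\}$. This gives the second term of the proposition.

For the single critic, take $K=\lceil R_{\rm app}/\alpha^2\rceil$. Then

$$KR_{\rm app}\le R_{\rm app}+R_{\rm app}^2/\alpha^2\le2d\Lambda/n.$$

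If $K>d_0$, then $R_{\rm app}\le16/n$ and Proposition 7 suffices. Otherwise, let $b=\lfloor d_0/K\rfloor$, so that $D\ge d/16$, and let $\lambda^2=cR_{\rm app}/K$. Then $\lambda\le\alpha$, both conditions in (4) hold, and $K\lambda^2=cR_{\rm app}$. ∎

### A.3 The Cost of Learning

We next build a small class of deterministic verifiers that imitates rare, independent rewards against every algorithm within the budget.

**Proposition 9.** *In the setting of Theorem 5, including $m=0$,*

$$(\Gamma^*)^2\gtrsim q\min\{q,d/n\}/\log^2(n+m).$$

*Proof.* Put $n'=n+m/\kappa$, $\ell=\log(n+m)$ and $p=c_1q/\ell\le\frac14$, for a small absolute constant $c_1$ chosen below. If $p<1/n$, Proposition 7 suffices. Otherwise $n'p\ge1$ and $k\ge\ell/c_1\ge2$. Set

$$D=\min\{d_0,\lfloor k/2\rfloor,n\},\qquad\lambda^2=\tfrac1{52}\min\{1,D/(np)\}.$$

*Construction.* An episode consists of a vector $x$ of $D$ decisions, a filler $c$, and forced tokens up to length $T$. Its reward is the entry $(x,c)$ of a binary table. Each new entry costs at least $T-D\ge3T/4$ queries, so the algorithm reads at most $2n$ of them.

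Let $\Pi_w$ be the law of a table with independent Bernoulli entries of mean

$$p\big(1+\lambda\phi(\langle w,x\rangle/\sqrt D)\big)\in[p/2,\,3p/2].$$

Mask the offline data with $\nu_0=\mathrm{Ber}(p)$.

By (2), the mean gradient under $\Pi_w$ is $g_w=\gamma w/\sqrt D$ with $\gamma\ge p\lambda/4$. Thus $\gamma^2\gtrsim p\min\{p,D/n\}$. This is at least the claimed order, because $D/n\gtrsim\min\{q,d/n\}$. It also gives $\gamma\gtrsim1/n$.

Independence gives $\mathbb E\|g-g_w\|^2\le D/(2^DB)\le1/B$. Take $B=C(n+m)^2$, with $C$ an absolute integer so large that (3) is at most $1/200$ and $8/\sqrt B\le\gamma/40$.

*A small class.* A *pattern* specifies at most $1000n'$ entries, of which at most $1000n'p$ are ones. The logarithm of the number of patterns is at most $1000n'\log(2^{D+1}B+1)\lesssim(n+m)^2$. Under $\Pi_w$, each pattern has probability at least

$$p_0=(p/2)^{1000n'p}\,e^{-3000n'p}.$$

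For each $w$, draw $N=\lceil C'(n+m)^2/p_0\rceil$ independent tables from $\Pi_w$. By Chernoff's bound, a given pattern appears with less than half its expected frequency with probability at most $e^{-Np_0/8}$. For a large absolute $C'$, a union bound and Markov's inequality show that some list of $N$ tables has both of the following properties.

1. Every pattern has frequency at least half its probability under $\Pi_w$.
2. The average of $\|g-g_w\|$ over the list is at most $4/\sqrt B$.

Since $p\ge1/n$, we have $\log N\lesssim n'p\,\ell\le c_1k$, with a constant that does not depend on $c_1$. Choose $c_1$ so that $N\le2^{k/2}$.

Fix these lists, and let $\mathcal F$ consist of the exact critics of all their tables. Then $|\mathcal F|\le2^DN\le2^k$. The policy and $\mathcal F$ are common to all these instances, so only the offline data and the observed rewards carry information.

*Comparison.* Fix an algorithm, with this class built in, and let $Y=1-\langle u,w\rangle/\sqrt D\in[0,2]$. First run it with uniform $w$ and a new table drawn from $\Pi_w$. In the fresh experiment,

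$$\mathrm{KL}(P_w\|P_{w^i})\le2n\,\frac{4p^2\lambda^2/D}{(p/2)(5/8)}\le\frac12.$$

Lemma 6 and (3) give $\mathbb EY\ge\frac18-\frac1{100}$ in the table experiment.

Together, the offline sampler and the algorithm read at most $3n'$ distinct entries in expectation. Each newly read entry is a one with conditional probability at most $3p/2$, so they read at most $4.5n'p$ ones in expectation. By Markov's inequality, the entries read form a pattern except with probability $0.0075$. Runs that do form a pattern therefore contribute at least $0.1$ to $\mathbb EY$.

Now draw the table uniformly from the list for $w$. Once $w$ and all coins of the sampler and algorithm are fixed, a given run occurs exactly when the table agrees with the entries read in that run. Property 1 therefore gives $\mathbb EY\ge0.05$. Property 2 then gives

$$\mathbb E\Gamma\ge0.05\gamma-8/\sqrt B\ge\gamma/40.\qquad∎$$

Propositions 7–9 with $m=0$ prove the lower bound in Theorem 1, since the last term of $R$ is at most $\Lambda\min\{1,d/n,k/n\}+q\min\{q,d/n\}$. Propositions 7 and 9 prove the lower bound in Theorem 5.

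## Appendix B: Proofs of the Upper Bounds

Write $\ell=\log n$ and $n_0=\lfloor n/3\rfloor$. For bounded $n$, the zero estimate satisfies both theorems, so assume $n\ge3$.

**Lemma 10.** *Under Assumption 1:*

*(a) For scalars $\xi_t$ determined by $s_{t+1}$, on every trajectory and for every set $I$ of steps,*

$$\Big\|\sum_{t\in I}\mathbb E_t[\xi_t\psi_t]\Big\|^2\le\sum_{t\in I}\mathbb E_t[\xi_t^2].$$

*(b) Let $Y$ be $\|S\|/\sqrt d$, or $|\langle u,S\rangle|$ for a unit vector $u$. For any random $\xi\in[0,9]$ and $j\in\{1,2\}$, we have $\mathbb E[\xi Y^j]\lesssim\ell^j\,\mathbb E\xi+1/n$.*

*Proof.* For (a), take the inner product with a unit vector $u$, apply Cauchy–Schwarz, and use $\sum_tu^\top F_tu\le1$.

For (b), we use Theorem 3.1 of Pinelis (1994). If a Hilbert-space martingale starts at zero and its increments $X_t$ satisfy $\sum_t\mathbb E_t[e^{\|X_t\|}-1-\|X_t\|]\le v$ almost surely, then $\mathbb P(\|\sum_tX_t\|\ge x)\le2e^{v-x}$. Since $e^y-1-y\le y^2$ on $[0,1]$, both choices of $Y$ satisfy $\mathbb P(Y\ge x)\le2e^{1-x}$. Split the expectation at $Y=2\ell$. ∎

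### B.1 Proof of Proposition 3

Before stopping, $M_t-V^\pi(s_t)$ is a martingale with final value $-\delta$. Its magnitude exceeds one whenever stopping occurs. By Doob's inequality, this has probability at most $\mathcal L(\hat Q)$. The stopped loss is therefore at most $\min\{9,10\mathcal L(\hat Q)\}$. By (1), this is at most $10\Lambda$ for the critic in Assumption 2.

For a stopped critic $f$, let $p_f$ and $\hat p_f$ be the true and empirical means of $\delta^2/9$. Put $c=1-1/e$. Since $e^{-y}\le1-cy$ on $[0,1]$, we have $\mathbb E\exp(n_0(cp_f-\hat p_f))\le1$. Summing over $f$ and applying Jensen's inequality gives

$$\mathbb E\max_f\,(cp_f-\hat p_f)\le k/n_0.$$

The empirical minimizer $\hat f$ thus satisfies $c\,\mathbb Ep_{\hat f}\le\min_fp_f+k/n_0$. Together with $p_{\hat f}\le1$, this proves the loss bound.

For any fixed stopped critic, martingale orthogonality gives $\mathbb E[(G-\delta)S]=\mathbb EH$. Hence

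$$g=\mathbb EH+\mathbb E[\delta S],\tag{5}$$

which proves unbiasedness. The stopped prediction stays in $[-2,3]$, so Lemma 10 gives

$$\mathbb E\|H\|^2\le\mathbb E\sum_t\hat A_t^2\le9,\qquad\mathbb E\|\delta S\|^2\lesssim d\,(\ell^2\,\mathbb E\delta^2+1/n).\tag{6}$$

Divide by $n_0$, average over the training data, and use $1/n\le\Lambda_n$. ∎

### B.2 Proof of Proposition 4

Let $e_t=(\hat Q-Q^\pi)(s_t,a_t)$. Let $o_t=z_t+\psi_t-z_{t+1}$ be the trace discarded at step $t$. Determinism gives

$$\hat V(s_{t+1})-\hat Q(s_t,a_t)=\Delta V(s_{t+1})-e_t.$$

Since $z_0=0$ and $\Delta V$ vanishes at termination, $\sum_t\Delta V(s_{t+1})z_{t+1}=\sum_t\Delta V(s_t)z_t$. It follows that

$$\hat g_{r,\beta}=\sum_t\mathbb E_t[A^\pi_t\psi_t]+\sum_t\big(\mathbb E_t[e_t\psi_t]-e_t\psi_t\big)+\sum_t(\beta\hat A_t-\Delta A_t)z_t+W,$$

where $W=\sum_te_to_t$.

The first sum has mean $g$ and, by Lemma 10(a), second moment at most one. The second is a martingale with second moment at most $\alpha^2d$. The third is also a martingale. Its second moment is at most $r^2\mathcal L(\hat Q)$ if $\beta=0$, and at most $r^2\,\mathbb E\sum_t(A^\pi_t)^2\le r^2$ if $\beta=1$. It remains to control $W$.

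*Mean of $W$.* One of $z_{t+1}$ and $o_t$ is always zero. For every unit vector $u$, therefore,

$$\langle u,z_{t+1}\rangle^2+\langle u,o_t\rangle^2=\langle u,z_t+\psi_t\rangle^2.$$

Summing and taking expectations gives $\mathbb E\sum_t\langle u,o_t\rangle^2\le1$. The same argument with norms gives $\mathbb E\sum_t\|o_t\|^2\le d$. The expected number of clearings is thus at most $d/r^2$. By Cauchy–Schwarz, $|\langle u,\mathbb EW\rangle|\le\alpha\sqrt d/r$, which is the bias bound.

*Second moment of $W$.* Cut the episode after each clearing, and let $S_j$ be the sum of the scores in segment $j$. Let $\eta_j$ be the last $e_t$ of that segment if it ends in a clearing, and zero otherwise. Then

$$W=\sum_j\eta_jS_j,\qquad\mathbb E\sum_j\|\eta_jS_j\|^2\le\alpha^2d,\qquad\mathbb E\sum_j\eta_j^2\le\alpha^2d/r^2\le\alpha^2d.$$

For $t$ in segment $j$, put $\xi_t=\mathbb E_{t+1}\eta_j-\mathbb E_t\eta_j$. Let $U_j$ be the sum of $\mathbb E_t[\xi_t\psi_t]$ over the segment. By Lemma 10(a), both $\sum_j\|U_j\|^2$ and $\|\sum_jU_j\|^2$ are at most $\sum_t\mathbb E_t\xi_t^2$. The expectation of this last sum is at most $\mathbb E\sum_j\eta_j^2\le\alpha^2d$.

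The segment boundaries are bounded stopping times. By martingale orthogonality, $\eta_jS_j-U_j$ has mean zero given the start of segment $j$, and it is determined by the end of that segment. These differences are therefore orthogonal, and $\mathbb E\|W-\sum_jU_j\|^2\le4\alpha^2d$. Hence $\mathbb E\|W\|^2\le10\alpha^2d$. ∎

### B.3 Proof of Theorem 1 and Corollary 2

Suppose first that $k\ge d$. If $d\le n$, Proposition 3 gives error $\lesssim R\ell^2$. If $d>n$, then $R\ge1$ and projection suffices. Also, $R_{\rm app}\le\Lambda\min\{1,d/n\}$ is absorbed by the last term of $R$. This proves Corollary 2(a).

Now suppose $k<d$. Use three independent batches of $n_0$ rollouts. On the first, learn $\hat f$ as in Proposition 3.

*Candidates.* On the second batch, compute the following averages for every critic: the stopped $H$, the stopped $\hat g_{\rm ABC}$, and the unstopped $\hat g_{r,\beta}$ for $r^2\in\{1,\dots,n\}$ and $\beta\in\{0,1\}$. This gives at most $N=2^k(2n+2)$ candidates. We claim that one of them, $c_*$, satisfies

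$$\mathbb E\|c_*-g\|^2\lesssim1/n+\ell^2R_{\rm app}.\tag{7}$$

Take the critic from Assumption 2 and consider three cases.

- If $R_{\rm app}=\Lambda$, use $H$. By (5) and $\mathbb E\langle u,S\rangle^2\le1$, its squared bias is at most $10\Lambda$. Its variance is bounded by (6).
- If $R_{\rm app}=d\Lambda/n<\Lambda$, then $d<n$. Use ABC and (6).
- Otherwise, $0<R_{\rm app}=\alpha\sqrt{d\Lambda/n}<\Lambda$. Apply Proposition 4 with $r^2=\lceil nR_{\rm app}/\Lambda\rceil\le n$ and the better choice of $\beta$. Each of $\alpha^2d/r^2$, $\alpha^2d/n$ and $r^2\Lambda/n$ is at most $R_{\rm app}+1/n$.

*Selection.* Let $\bar H$ be the second-batch average of $H$ for $\hat f$. On the third batch, form the samples $\bar H+\delta S$, using the residual of $\hat f$. Let $g'$ be their mean given the first two batches. By (5) and (6), $\mathbb E\|g'-g\|^2\lesssim1/n$. By Lemma 10(b) and Proposition 3, their conditional variance in every unit direction is at most some $v$ with $\mathbb Ev\lesssim\ell^2\Lambda_n$.

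Put $J=\lceil8\log(nN^2)\rceil\asymp k+\ell$. If $J>n_0$, then either $n$ is bounded or $d>k\gtrsim n$. In both cases $R\gtrsim1$, and we output zero.

Otherwise, form $J$ groups of $\lfloor n_0/J\rfloor$ samples. For each normalized difference $u$ of two distinct candidates, let $m_u$ be the median of the group means in direction $u$. Chebyshev's and Hoeffding's inequalities, with a union bound, show that with probability at least $1-1/n$,

$$|m_u-\langle u,g'\rangle|\le\eta:=2\sqrt{v/\lfloor n_0/J\rfloor}\qquad\text{for all such }u.$$

Select the candidate $\hat c$ that minimizes $\max_u|\langle u,\hat c\rangle-m_u|$. On the event above, testing in the direction of $\hat c-c_*$ gives

$$\|\hat c-c_*\|\le2(\|c_*-g'\|+\eta).$$

Output the projection of $\hat c$ onto the unit ball, so that the failure event contributes at most $4/n$. By (7), the total error is

$$\lesssim\frac1n+\ell^2R_{\rm app}+\ell^2\Lambda_n\frac{k+\ell}{n}\lesssim R\ell^3.$$

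The last step uses $k\le J\le n$ and $k<d$. This completes Theorem 1.

In Corollary 2(b), we have $\Lambda=1$. If $k\ge d$, the second term of Proposition 8 equals $\min\{1,d/n\}$. If $n\ge d/\alpha^2$, its first term equals $d/n$. Projected REINFORCE matches both bounds because $\mathbb E\|GS\|^2\le d$. ∎

### B.4 Proof of Theorem 5

Pool the offline data with $n_0$ online rollouts, and minimize the stopped DAE loss. The true critic is never stopped and has zero residual on every trajectory. The minimizer therefore has zero residual on all the data.

Let $\hat p=\mathbb P_\pi(\delta\ne0)$ for the minimizer. Coverage and a union bound give

$$\mathbb P(\hat p>x)\le2^k\exp\big(-x(n_0+m/\kappa)\big).$$

Hence $\mathbb E\hat p\lesssim q$ and $\mathbb E\hat p^2\lesssim q^2$. Now draw $n_0$ fresh rollouts.

If $q\ge d/n$, average the ABC estimator. The loss is at most $9\hat p$, and $d\le n$. By (6), the error is $\lesssim1/n+\ell^2qd/n$.

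If $q<d/n$, average $H$. By (5) and Lemma 10(b), its conditional bias is at most

$$3\sup_{\|u\|=1}\mathbb E\big[\mathbf 1\{\delta\ne0\}\,|\langle u,S\rangle|\big]\lesssim\ell\hat p+1/n.$$

With (6), the error is $\lesssim1/n+\ell^2q^2$. In both cases it is $\lesssim R_{\rm off}\,\ell^2$. ∎
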